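# The Regular Branch of the Margin Boundary: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data do not reveal how far a frozen model's conditional law has drifted, but labeled past windows can. Wang et al. (2026) show that a sign-corrected estimator recovers the average drift magnitude at the $\sqrt N$ rate when the margin exponent exceeds $\gamma^\star=d_0/(2\alpha_s)$, and that no regular estimator improves on this rate. We give a short proof of both halves. The upper bound uses Chebyshev's inequality and the classical central limit theorem. The lower bound, with the efficient constant, follows from Cauchy–Schwarz along one explicit perturbation that never changes the sign of the drift. The statement needs one correction: its printed variance omits the label noise. We give a counterexample and prove the corrected formula.

## 1 Introduction

An operator who keeps a frozen classifier in service would like to know how far the true conditional probabilities have moved from the model's. Wang et al. (2026) call the resulting ambiguity the *wall*. They observe that unlabeled data cannot reduce it. Their main estimation result, Theorem 6.6, says that it can be learned from labeled history at the parametric rate, provided the drift is rarely close to zero.

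Their argument uses a uniform nearest-neighbor rate from VC theory, a central limit theorem for triangular arrays, local asymptotic normality, and a convolution theorem for non-identically distributed data. *Does the theorem need these tools?* It does not. The estimand averages an absolute value, so it is linear as long as no sign changes. We use this fact twice.

**The upper bound** compares the estimator with an oracle that knows the signs. Only the average cost of a wrong sign matters, so the first-stage fit need not be uniformly accurate.

**The lower bound** perturbs the data in the least favorable direction. This perturbation moves every drift value away from zero. No sign changes, and the stationarity constraint holds exactly along the whole path.

The paper makes three contributions.

1. **A short proof.** We prove asymptotic normality for the same estimator, and the efficiency bound with an explicit constant (Section 4). No lemma of the source is used.
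2. **A corrected variance.** The conditional variance in the theorem must be that of the observed signed residual (Remark 4.2).
3. **A weaker first stage.** A pointwise nearest-neighbor bound replaces the uniform one. It also gives the $\sqrt N$ rate, though not a limit law, at $\gamma=\gamma^\star$ (Section 5).

Section 2 credits the ingredients and Section 3 fixes the setting. Appendix A records the label-free impossibility result for completeness.

## 2 Related Work

*Averages of Non-Smooth Functions.* The model, estimator and threshold are due to Wang et al. (2026). The closest earlier result is that of Luedtke and van der Laan (2016) on the value of an optimal treatment rule. Their remainder also consists of a product of nuisance errors and a regret term. Semenova (2023) and Whitehouse et al. (2025) treat more general maxima, and Berta et al. (2026) use sign-corrected residuals to estimate calibration error. Our upper bound is a direct form of the cross-fitting argument of Chernozhukov et al. (2018), which the source also follows.

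*Margins and Nearest Neighbors.* The passage from regression error to sign error, including the summation over shells in Section 5, follows Audibert and Tsybakov (2007). Pointwise analysis of nearest neighbors is standard (Chaudhuri and Dasgupta, 2014; Gadat et al., 2016).

*Elementary Information Bounds.* The Cauchy–Schwarz step is the inequality of Hammersley (1950) and Chapman and Robbins (1951), applied to a clipped statistic. Gill and Levit (1995), Gassiat and Stoltz (2024), and Takatsu and Kuchibhotla (2024) derive efficiency bounds from related inequalities. Inverse-variance weighting is classical, and the source points to it. What we add is that the resulting path preserves signs, so this elementary route applies without any analysis of the kink.

## 3 Setting, Estimator, and Conventions

*Windows and Drift.* The frozen model supplies a known function $\eta_0$ with values in $[0,1]$. There is a fixed number $K$ of historical windows. Window $j$ supplies $k$ i.i.d. labeled *anchors* $(X,Y)\sim P_j$, with $Y\mid X\sim\mathrm{Bern}(\eta_j(X))$, and $N=Kk$. A new window supplies $m$ i.i.d. unlabeled *target* draws from $Q$. All samples are independent. Covariates are taken in the coordinates of the frozen representation, so our $\eta_j$ is the source's $\bar\eta_j$.

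The symbols $\mathbb E$, $\mathbb P$ and the $L^2$ norm $\|\cdot\|$ refer to a fresh anchor from a uniformly chosen window $J$, with all fitted functions held fixed. Put
$$
g=\eta_J(X)-\eta_0(X),\qquad s=\operatorname{sign}g,\qquad b=|g|,\qquad U=s\,(Y-\eta_0(X)).
$$
Then $|U|\le1$ and $\mathbb E[U\mid X,J]=b$.

*The Estimand.* A point in window $j\le K+1$ has a real novelty index $R=r_j(X)$. Let $\bar\mu$ be its pooled historical law and $\nu$ its law under $Q$. For the covered interval $\mathcal J$, with $\nu(\mathcal J)>0$, define
$$
\Psi(r)=\mathbb E[b\mid R=r],\qquad f=\mathbf 1_{\mathcal J}\Psi,\qquad w=\frac{d(\nu|_{\mathcal J})}{d\bar\mu},\qquad \theta=\int f\,d\nu .
$$
The wall is $D=2\theta$. A function of the index written without an argument is evaluated at $R$.

*The Estimator.* Split each window equally among a fixed number of folds. For fold $\ell$, take fits $\hat\eta_j,\hat r_j,\hat\Psi,\hat w$ and set
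$$
\hat R=\hat r_j(X),\qquad \hat W=\hat w(\hat R),\qquad \hat s=\operatorname{sign}(\hat\eta_j-\eta_0)(X),\qquad \hat U=\hat s\,(Y-\eta_0(X)).
$$
Write $\mathbb P_\ell$, $\mathbb P_N$ and $\mathbb Q_m$ for averages over the fold, all anchors and the target draws. The estimator $\hat D$ is twice the average over folds of
$$
\hat\theta_\ell=\mathbb Q_m\big[\mathbf 1_{\mathcal J}(\hat R)\hat\Psi(\hat R)\big]+\mathbb P_\ell\big[\hat W(\hat U-\hat\Psi(\hat R))\big].
$$

### 3.1 Standing Assumptions

Let $d_0$ be the intrinsic dimension and $\alpha_s$ the smoothness. Put $a=\alpha_s/(2\alpha_s+d_0)$ and $\gamma^\star=d_0/(2\alpha_s)$, so that $a(1+\gamma^\star)=\tfrac12$. All labels but the last two are the source's.

- **(A1)** *Stationarity.* $\mathbb E[b\mid R,J]=\Psi(R)$.
- **(A4)** *Shape.* $\Psi$ and $\hat\Psi$ take values in $[0,1]$ and are $L$-Lipschitz for a known $L$.
- **(A5), (H6)** *Index error.* With probability tending to one, $\sup|\hat r_j-r_j|\le\varepsilon_r=o(N^{-1/2})$ for all $j$.
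- **(A5′)** *Exogeneity.* $\mathbb E[b\mid R,\hat R]=\Psi(R)$.
- **(A6), (H1)** *Overlap.* The density $w$ exists, and $w,|\hat w|\le\Gamma$.
- **(A7)** *Endpoints.* Within $\varepsilon_r$ of $\partial\mathcal J$, the law $\nu$ has a density bounded by a constant.
- **(T), (Mgn$_\gamma$)** *Margin.* $\mathbb P(b\le t)\le Ct^\gamma$ for all $t\ge0$.
- **(H2)** *Cross-fitting.* The fits for a fold are jointly independent of its anchors, and $\hat\Psi$ is independent of the target draws.
- **(H3)** *Nuisance rates.* $\|\hat\Psi-\Psi\|$ and $\|\hat W-w\|$ are $o_P(1)$, and their product is $o_P(N^{-1/2})$.
- **(H4)** *Target size.* $N/m\to\tau\in[0,\infty)$.
- **(Int)** *Interior regime.* $c\le\eta_j\le1-c$ for some $c>0$.
- **(S)** *Stage 1.* $\mathbb P(|\hat\eta_J-\eta_J|>\varepsilon)=o_P(N^{-1/2})$ for some $\varepsilon\le k^{-a}(\log k)^{O(1)}$.

The source assumes a sup-norm rate $(\log k/k)^a$, which implies (S). We do not need its density lower bound (A2) or the monotonicity of $\Psi$.

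The source defers the formal (H)-conditions to an online supplement that we have not consulted. Our list follows their use in its printed proof, with three readings made explicit:

- The target average uses the fold fits.
- The fit $\hat\Psi$ respects the known Lipschitz bound.
- The error of $\hat w$ is measured at $\hat R$, where $\hat w$ is evaluated.

The last is equivalent to measuring at $R$ if $\hat r_j=r_j$, or if $\hat w$ has a bounded Lipschitz constant. Some such link is needed, since $\hat R$ could otherwise lie in a $\bar\mu$-null set on which $\hat w$ is arbitrary.

*Regular Estimators.* The efficiency bound concerns the anchors and target draws, in the model constrained by (A1) with the index maps held fixed. Consider paths $(P_1^t,\dots,P_K^t,Q^t)_{t\ge0}$ in this model that start at the truth, are differentiable in quadratic mean, and have a differentiable wall $D^t$. An estimator $T_N$ is *regular* if $\sqrt N(T_N-D^t)$, under $t=u/\sqrt N$, has a limit law that depends on neither the path nor $u\ge0$ (van der Vaart, 1998, §25.3). We use this for one path only.

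## 4 The Boundary: Estimating the Wall above the Threshold

Let $\pi_j(r)=\mathbb P(J=j\mid R=r)$ and $\sigma_j^2(r)=\operatorname{Var}(U\mid R=r,J=j)$. By (Int) we may take $c(1-c)\le\sigma_j^2\le1$. The two constants in the theorem involve the arithmetic and harmonic means
$$
\sigma^2=\sum_j\pi_j\sigma_j^2,\qquad v=\Big(\sum_j\pi_j/\sigma_j^2\Big)^{-1}.
$$

**Theorem 4.1 (Regular branch; Wang et al., Theorem 6.6, with the variance corrected).** *Suppose the standing assumptions hold and $\gamma>\gamma^\star$.*

*(i) The estimator satisfies*
$$
\hat D-D=2\,\mathbb P_N[w(U-\Psi)]+2\,\mathbb Q_m[f-\theta]+o_P(N^{-1/2}),\tag{1}
$$
*and $\sqrt N(\hat D-D)\Rightarrow\mathcal N(0,V)$, where $V=4\,\mathbb E[w^2\sigma^2]+4\tau\operatorname{Var}_\nu f$.*

*(ii) Every regular estimator satisfies*
$$
\liminf_N N\operatorname{Var}T_N\ \ge\ V^\star_{A1}:=4\,\mathbb E[w^2v]+4\tau\operatorname{Var}_\nu f .
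$$
*This is the efficient constant on the stationarity-constrained tangent. Moreover $0<V^\star_{A1}\le V$, with equality when the windows have disjoint novelty coverage.*

**Remark 4.2 (The correction).** The source prints $\operatorname{Var}(b\mid R)$ in place of
$$
\sigma^2=\operatorname{Var}(U\mid R)=\operatorname{Var}(b\mid R)+\mathbb E[\eta_J(1-\eta_J)\mid R].
$$
That version is false. Take $K=1$, $\eta_0\equiv\frac12$ and $\eta_1\equiv\frac34$. In both windows let $X$ be uniform on $[0,1]$ and $R=(1+X)\log2$, which is the density ratio against the density $1/((1+x)\log 2)$. Let $\mathcal J$ be the range of $R$, let $m=N$, and let all fits be exact.

Then $b\equiv\frac14$, every hypothesis holds for every $\gamma>0$, and the printed variance is $0$. But $\hat D=2\,\mathbb P_NY-1$, whose limiting variance is $\frac34$. The printed formulas become correct when $b$ is read as the observed residual $U$.

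*Proof idea.* For (i), the estimator differs from its oracle by averages with negligible variance, so only their means need to be bounded. For (ii), we reweight each window by an increasing function of $U$ and compare the shift in the wall with the variance of the likelihood ratio.

### 4.1 The Upper Bound: Comparison with the Oracle

**Proof of (i).** Fix a fold and put $e=\hat\Psi-\Psi$.

*Step 1: signs and indices.* A wrong sign requires $b\le|\hat\eta_J-\eta_J|$. By (S), the margin condition and $a(1+\gamma)>\frac12$,
$$
\mathbb P(\hat s\ne s)=o_P(1),\qquad
\rho:=\mathbb E[b\,\mathbf 1(\hat s\ne s)]\le C\varepsilon^{1+\gamma}+o_P(N^{-1/2})=o_P(N^{-1/2}).\tag{2}
$$

On the event in (A5), replacing $\hat R$ by $R$ inside $\hat\Psi$ changes $\hat\theta_\ell$ by at most $(1+\Gamma)L\varepsilon_r$. Replacing it inside $\mathbf 1_{\mathcal J}$ costs at most the fraction of target indices within $\varepsilon_r$ of $\partial\mathcal J$, whose mean is $O(\varepsilon_r)$. So, up to $o_P(N^{-1/2})$, the difference between $\hat\theta_\ell$ and the oracle $\mathbb Q_mf+\mathbb P_\ell[w(U-\Psi)]$ is
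$$
\mathbb Q_m[\mathbf 1_{\mathcal J}e]+\mathbb P_\ell F,\qquad
F=(\hat W-w)(U-\Psi)-\hat We+\hat W(\hat U-U).
$$

*Step 2: two moments.* Given $\hat\Psi$, the first average has mean $\mathbb E[we]$ and variance at most $\Gamma\|e\|^2/m$. The fold contains equally many independent anchors from each window. Hence, given the fits, the second average has mean $\mathbb EF$ and variance $O(\|F\|^2/N)$, where
$$
\|F\|\le2\|\hat W-w\|+\Gamma\|e\|+2\Gamma\,\mathbb P(\hat s\ne s)^{1/2}=o_P(1).
$$
By Chebyshev's inequality, each average is within $o_P(N^{-1/2})$ of its conditional mean. The first term of $F$ has mean zero by (A5′), so
$$
\big|\mathbb E[we]+\mathbb EF\big|
=\big|\mathbb E[(w-\hat W)e]+\mathbb E[\hat W(\hat s-s)g]\big|
\le\|\hat W-w\|\,\|e\|+2\Gamma\rho.\tag{3}
$$
This is $o_P(N^{-1/2})$ by (H3) and (2). Averaging over folds gives (1).

*Step 3: the limit.* By (A1), $w(U-\Psi)$ has mean zero in every window. The leading part of (1) is therefore a linear combination of $K+1$ independent averages, each of bounded, centered i.i.d. variables. The classical central limit theorem applies to each, and the limiting variances add up to $V$. ∎

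### 4.2 The Lower Bound: A Path That Preserves Signs

**Proof of (ii).** Put $I=V^\star_{A1}/4$. We have $c(1-c)\le v\le\sigma^2$ and $\mathbb Ew=\nu(\mathcal J)>0$, so $0<V^\star_{A1}\le V$. Under disjoint coverage each $\pi_j$ is $0$ or $1$, and $v=\sigma^2$.

*Step 1: the path.* Define the bounded, centered functions
$$
S_j=\frac{wv}{\sigma_j^2}(U-\Psi)\quad(1\le j\le K),\qquad S_0=\tau(f-\theta).
$$
For small $t\ge0$ set $dP_j^t=(1+tS_j)\,dP_j$ and $dQ^t=(1+tS_0)\,dQ$.

At fixed $X$, the variable $U$ takes two values, and the factor $1+tS_j$ is at least as large at the larger one. The conditional mean of $U$ therefore cannot decrease. Writing $g^t$ for the new drift, we get
$$
s\,g^t=\mathbb E^t[U\mid X,J]\ \ge\ b>0\quad\text{almost surely}.
$$
Thus $g^t$ has sign $s$, and $|g^t|=\mathbb E^t[U\mid X,J]$. Since $\mathbb E[S_J\mid R,J]=0$, the law of $R$ in each historical window is unchanged, and
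$$
\mathbb E^t\big[\,|g^t|\bigm|R,J\big]=\mathbb E[U(1+tS_J)\mid R,J]=\Psi+t\,wv .
$$
The right side does not depend on $J$, so the path satisfies (A1). Along it,
$$
\theta^t=\int_{\mathcal J}(\Psi+t\,wv)(1+tS_0)\,d\nu=\theta+tI+O(t^2).\tag{4}
$$

*Step 2: Cauchy–Schwarz.* Fix $u>0$ and take $t=u/\sqrt N$. Write $\mathsf E_t$ for expectation over the whole sample, and $\Lambda$ for its likelihood ratio against $t=0$. Since $\mathbb ES_J^2=\mathbb E[w^2v]$, independence and $1+x\le e^x$ give
$$
\mathsf E_0\Lambda^2\le\exp\big(Nt^2\,\mathbb E[w^2v]+mt^2\tau^2\operatorname{Var}_\nu f\big)\longrightarrow e^{u^2I}.
$$

Let $Z_N=\sqrt N(T_N-D)/2$. By regularity and (4), there is a variable $Z$ such that $Z_N\Rightarrow Z$ under the true law and $Z_N\Rightarrow Z+uI$ under the perturbed laws. Let $\chi_M$ denote clipping to $[-M,M]$. It is 1-Lipschitz and so does not increase variance. Hence
$$
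\big(\mathsf E_t\chi_M(Z_N)-\mathsf E_0\chi_M(Z_N)\big)^2
=\operatorname{Cov}_0\big(\chi_M(Z_N),\Lambda\big)^2
\le\operatorname{Var}_0(Z_N)\,(\mathsf E_0\Lambda^2-1).
$$
Let $N\to\infty$ and then $M\to\infty$. The increment $\chi_M(Z+uI)-\chi_M(Z)$ lies in $[0,uI]$ and tends to $uI$, so
$$
\liminf_N\operatorname{Var}_0Z_N\ \ge\ \frac{u^2I^2}{e^{u^2I}-1}.
$$
Letting $u\downarrow0$ gives $\liminf_NN\operatorname{Var}T_N\ge4I$.

*Step 3: identifying the constant.* The stationarity-constrained tangent consists of the centered scores $A=(A_0,\dots,A_K)$ that satisfy the linearization of (A1). The absolute value has derivative $s$ at $g\neq0$, so this condition reads $\mathbb E[(U-\Psi)A_J\mid R,J]=\delta(R)$ for some function $\delta$. The derivative of $\theta$ in direction $A$ is
$$
\mathbb E[w\delta]+\mathbb E_Q[(f-\theta)A_0]
=\mathbb E[S_JA_J]+\tau^{-1}\mathbb E_Q[S_0A_0].
$$
(If $\tau=0$, the target law counts as known and the target terms are dropped.) The right side is the information inner product of $S$ and $A$. Since $S$ lies in the tangent, it is the canonical gradient of $\theta$. Its squared norm is $I$, so the efficient constant for $D$ is $4I$. ∎

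*Scope.* Three comments relate (ii) to other readings of the source. None is used in the proof.

First, replacing $\sigma_j^2$ by $\operatorname{Var}(b\mid R,J=j)$ can only decrease $v$. Our bound therefore implies the one computed without label noise.

Second, our path need not preserve smoothness or shape, but it suffices to assume regularity along any paths whose scores are dense in the tangent. At $t=u/\sqrt N$, paths with scores $A$ and $S$ give sample laws at Hellinger distance $O(u\|A-S\|)+o(1)$, in the information norm. Their values of $\sqrt N\theta^t$ differ by the same order. Letting $A\to S$ transfers regularity to our path.

Third, the rate remains optimal when all covariate laws are known. Repeat Steps 1 and 2 with $U-b$ in place of $U-\Psi$, with $\mathbb E[\eta_j(1-\eta_j)\mid R,J=j]$ in place of $\sigma_j^2$, and with $S_0=0$. This path changes only the labels and gives a positive constant.

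## 5 Beyond the Theorem: Stage 1 and the Equality Case

Like the source's theorem, Theorem 4.1 takes the Stage-1 rate as a hypothesis. The source verifies it for nearest neighbors by a uniform argument (its Lemma C.11′). Under the same conditions, (S) can be checked one point at a time.

**Lemma 5.1 (Pointwise bound).** *Suppose that, on the support of window $j$, we have $|\eta_j(x)-\eta_j(x')|\le L_\eta|x-x'|^{\alpha_s}$, and that every ball of radius $h\le h_0$ centered in the support has mass at least $c_0h^{d_0}$. Let $\hat\eta_j(x)$ average the labels of the $\kappa$ nearest of $n$ training anchors, ties included. If $h=(2\kappa/(c_0n))^{1/d_0}\le h_0$, then for each $x$ in the support and each $u\ge0$,*
$$
\Pr\big(|\hat\eta_j(x)-\eta_j(x)|>L_\eta h^{\alpha_s}+u\big)\le e^{-\kappa/4}+2e^{-2\kappa u^2}.
$$

**Proof.** The number of anchors within $h$ of $x$ is binomial with mean $\lambda\ge2\kappa$. By Chernoff's bound it falls below $\lambda/2$ with probability at most $e^{-\lambda/8}\le e^{-\kappa/4}$. Otherwise all selected neighbors lie within $h$, and the bias given the covariates is at most $L_\eta h^{\alpha_s}$. By Hoeffding's inequality, an average of at least $\kappa$ independent $[0,1]$-valued labels deviates from its mean by more than $u$ with probability at most $2e^{-2\kappa u^2}$. ∎

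Take $n\asymp k$ and $n^{2a}\le\kappa\le n^{2a}\log n$, a range that includes the source's choice. With $u=\sqrt{(\log n)/\kappa}$, the threshold in the lemma is $k^{-a}$ up to logarithms, and the probability is $O(n^{-2})$. Integrating over $x$ and applying Markov's inequality gives (S).

**Corollary 5.2 (The rate at equality).** *Assume the standing assumptions and the conditions of Lemma 5.1 in every window, with $\kappa=\lceil n^{2a}\rceil$. If $\gamma=\gamma^\star$, then $\hat D-D=O_P(N^{-1/2})$.*

**Proof.** Put $\zeta=\kappa^{-1/2}\asymp N^{-a}$, so that $L_\eta h^{\alpha_s}\le c_1\zeta$ for a constant $c_1$. Apply the lemma on each shell $(i-1)\zeta<b\le i\zeta$, whose mass is at most $C(i\zeta)^\gamma$. The mean of $\rho$ over the training data is then at most
$$
e^{-\kappa/4}+2C\zeta^{1+\gamma}\sum_{i\ge1}i^{1+\gamma}e^{-2(i-1-c_1)_+^2}=O(N^{-1/2}).
$$
Section 4.1 used the strict inequality $\gamma>\gamma^\star$ only to bound $\rho$. Thus (3) is now $O_P(N^{-1/2})$, and (1) holds with a remainder of that order. ∎

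## 6 Conclusion

Both halves of the regular branch follow from the linearity of the wall at fixed signs. Above the threshold, wrong signs cost the estimator $o_P(N^{-1/2})$. Along the least favorable path, no sign changes at all.

The limits of the original result remain. The number of windows is fixed, and the nuisance rates, including (H6), are hypotheses. At $\gamma=\gamma^\star$ we obtain a rate but no centered normal limit. We do not address the source's conditional lower bounds below the threshold.

## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Annals of Statistics* 35, 608–633.

Berta, E., Braun, S., Bach, F., Jordan, M. I. and Holzmüller, D. (2026). V-ECE: Estimating general expected calibration errors. arXiv:2602.24230.

Chapman, D. G. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics* 22, 581–586.

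Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. arXiv:1407.0067.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Gadat, S., Klein, T. and Marteau, C. (2016). Classification in general finite dimensional spaces with the $k$-nearest neighbor rule. *Annals of Statistics* 44, 982–1009.

Gassiat, E. and Stoltz, G. (2024). The van Trees inequality in the spirit of Hájek and Le Cam. arXiv:2402.06431.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Hammersley, J. M. (1950). On estimating restricted parameters. *Journal of the Royal Statistical Society B* 12, 192–240.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44, 713–742.

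Semenova, V. (2023). Debiased machine learning of aggregated intersection bounds and other causal parameters. arXiv:2303.00982.

Takatsu, K. and Kuchibhotla, A. K. (2024). Generalized van Trees inequality: Local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, T., Wang, X. V., Wang, L., Li, M. and Liu, Z. (2026). The anatomy and boundary of adaptation under temporal tabular shift. arXiv:2609.12136.

Whitehouse, J., Chen, Q., Austern, M. and Syrgkanis, V. (2025). Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

## Appendix A: Why Labels Are Needed

We record the source's irreducibility result (its Theorem 6.2). The argument is theirs, with the triangle inequality in place of Le Cam's lemma.

Fix a covariate law, and let $\mu$ be its conditional law on a region of positive mass. For a measurable budget $\beta$ with values in $[0,1]$, let $\eta_\pm$ be $\eta_0\pm\beta$ clipped to $[0,1]$. The admissible conditionals are the measurable $\eta$ with $\eta_-\le\eta\le\eta_+$. Put $\vartheta(\eta)=\int\eta\,d\mu$ and $\Delta=\vartheta(\eta_+)-\vartheta(\eta_-)$, which is the $L^1(\mu)$ diameter of the admissible set.

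**Proposition A.1.** *For any number $n\le\infty$ of unlabeled draws, the minimax absolute error for $\vartheta$ over randomized estimators is $\Delta/2$. It is positive if $\mu(\beta>0)>0$. Every test between admissible conditionals has power equal to size. Every confidence set with uniform coverage $1-\alpha$ has outer expected $\vartheta$-diameter at least $(1-2\alpha)\Delta$.*

**Proof.** The law of the data does not involve $\eta$, so neither does the law of any procedure's output. This proves the claim about tests.

For any estimator $T$ we have $|T-\vartheta(\eta_-)|+|T-\vartheta(\eta_+)|\ge\Delta$, so one of the two risks is at least $\Delta/2$. The midpoint of $[\vartheta(\eta_-),\vartheta(\eta_+)]$ has error at most $\Delta/2$ for every admissible $\eta$. Positivity holds because $\eta_+>\eta_-$ wherever $\beta>0$. Finally, a confidence set contains both $\eta_-$ and $\eta_+$ with probability at least $1-2\alpha$. ∎
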